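# Worst-case complexity of the truncated bundle method for risk-averse two stage problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collado, Papp and Ruszczyński solve the scenario dual of the risk-averse two stage problem

$$\min_{x\in X}\ \rho\big(F(x,\omega)\big) \tag{1}$$

by the *truncated bundle method*. This single-cut method regularizes the nonanticipativity multipliers but not the risk-adjusted probabilities. We study how many iterations it needs to solve the dual to accuracy $\varepsilon$ when $\rho$ is the mean upper semideviation of order $p$.

For $p=1$, the case they implement, we construct linear problems with one first stage variable and $N$ scenarios that require more than $2^{N-4}$ iterations at an accuracy of order $N^{-3}$. All these master problems have unique solutions, and the classical bundle method needs only polynomially many iterations.

For $p>1$ we consider problems with bounded data, bounded initial distance to a dual solution, and semideviation bounded away from zero. With the best prescribed sequence of proximal parameters, the worst-case count over all $N$ is $\varepsilon^{-\max\{2,\,1/(p-1)\}}$, up to logarithmic factors. Thus the method attains the order $\varepsilon^{-2}$ on this class exactly when $p\ge 3/2$. Our lower bounds use a suitably chosen starting point and break ties in the scenario subproblems lexicographically.

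## 1 Introduction

The scenario dual of a risk-averse program has two groups of variables: the multipliers $\lambda$ of the nonanticipativity constraints, and a density $\mu$ from the dual representation of the risk measure. Since $\mu$ ranges over a compact set, Collado, Papp and Ruszczyński [3] proposed to leave it out of the proximal term of the bundle method; see [4] for multistage problems. They give a convergence theorem without a rate. In their experiments the new method usually beats the classical one, an advantage that they caution may depend on the problem.

With a full proximal term, dimension-free rates are well known. Kiwiel [7] proved the bound $O(\varepsilon^{-3})$, and strongly convex functions are treated in [6]. The optimal order $\varepsilon^{-2}$ is reached by suitable parameters [5] or by a modified descent test [11]. Partial proximal terms are studied in [2, 10], where the proximal subproblems involve the true function. With no proximal term one obtains Kelley's method, which can take exponentially many steps [13, Section 3.3]. That classical example uses a nonseparable function and an adverse choice among the solutions of the master problem. It does not apply to scenario duals, which are sums of one term per scenario and have a prescribed domain.

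In this article we will show that the cost of truncation depends on the order $p$ of the semideviation. First we will prove an upper bound independent of the number of scenarios, for $p>1$ and under conditions (C1)–(C3) of Section 3 (Theorem 4). Then we will construct problems on which the null steps count in binary. For $p=1$ they give an exponential lower bound (Theorem 8). For $1<p<3/2$ they match the upper bound up to logarithms (Theorem 9). Neither of these two bounds relies on ties in the master problem, but both use a fixed rule for ties in the subproblems.

Several ingredients come from earlier work. The upper bound treats null steps as conditional gradient steps, as in [1, 16], with the usual estimate for Hölder gradients [14]. It counts descent steps as in [5, 7]. Forcing an algorithm through the vertices of a cube goes back to Klee and Minty [8], and the inequalities in our counter resemble the cover inequalities of superincreasing knapsacks [9].

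## 2 Basics

Let $\Omega=\{1,\dots,N\}$ have probabilities $\pi_i>0$, and let $\|\cdot\|_p$ be the norm of $\mathcal L_p(\Omega)$. For a random vector $\lambda$ we write $\|\lambda\|^2=\mathbb E|\lambda|^2$. Fix $a\in(0,1]$ and $p\in[1,\infty)$, and let $1/p+1/q=1$. The *mean upper semideviation of order $p$* is

$$\rho(Z)=\mathbb E Z+a\,\|(Z-\mathbb EZ)_+\|_p . \tag{2}$$

It is coherent, and $\rho(Z)=\max_{\mu\in\partial\rho(0)}\mathbb E[\mu Z]$, where

$$\partial\rho(0)=\{1+\xi-\mathbb E\xi \mid \xi\in\Xi\},\qquad \Xi=\{\xi\ge0 \mid \|\xi\|_q\le a\}$$

(see [15, Chapter 6]). If $d=Z-\mathbb EZ$ and $\mu=1+\xi-\mathbb E\xi$, then $\mathbb E[\mu Z]=\mathbb EZ+\mathbb E[\xi d]$. Hence $\mu\in\partial\rho(Z)$ exactly when $\xi$ maximizes $\mathbb E[\xi d]$ over $\Xi$. For nonconstant $Z$ this means

$$\begin{aligned}
p>1:&\quad \xi_i=a\big((d_i)_+/\|d_+\|_p\big)^{p-1};\\
p=1:&\quad \xi_i=a \text{ if } d_i>0,\qquad \xi_i=0 \text{ if } d_i<0,\qquad \xi_i\in[0,a] \text{ if } d_i=0 .
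\end{aligned} \tag{3}$$

**Lemma 1.** *Let $p>1$, $|Z|\le M$, $|Z'|\le M$, $\|(Z-\mathbb EZ)_+\|_p\ge\sigma>0$, and $\mu\in\partial\rho(Z)$. There is $C_0=C_0(p,M,\sigma)>0$ such that for all $s\in[0,1]$*

$$\rho\big(Z+s(Z'-Z)\big)\le\rho(Z)+s\,\mathbb E[\mu(Z'-Z)]+C_0s^{\min\{p,2\}} .$$

*Proof.* Let $v=s\,(Z'-Z-\mathbb E[Z'-Z])$, so that $|v|\le4Ms$. Both $d$ and $d+v$ take values in $[-2M,2M]$. On this interval the derivative of $t\mapsto t_+^p$ is Hölder continuous with exponent $\min\{p,2\}-1$. Therefore

$$\mathbb E(d+v)_+^p\le\mathbb E d_+^p+p\,\mathbb E[d_+^{p-1}v]+C(p,M)\,s^{\min\{p,2\}} .$$

By the concavity of the $p$th root,

$$\|(d+v)_+\|_p\le\|d_+\|_p+\frac{\mathbb E(d+v)_+^p-\mathbb Ed_+^p}{p\,\|d_+\|_p^{p-1}} .$$

Combining these inequalities with (3) gives the result. □

## 3 The Two Stage Problem and Its Dual

Let $X$ be a compact convex subset of a Euclidean space. We write $F_i(x)$ for the first stage cost plus the optimal second stage cost in scenario $i$, and assume that $F_i$ is convex and continuous on $X$. The dual of (1) derived in [3] is to maximize the concave function

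$$\varphi(\lambda,\mu)=\sum_{i=1}^N\pi_i\min_{x_i\in X}\big[\mu_iF_i(x_i)+\lambda_i^\top x_i\big] \tag{4}$$

subject to $\mathbb E\lambda=0$ and $\mu\in\partial\rho(0)$. Every dual feasible point satisfies $\varphi(\lambda,\mu)\le\rho(F(x,\cdot))$ for all $x\in X$. We denote the optimal dual value by $\varphi^*$ and call $\varphi^*-\varphi(\lambda,\mu)$ the *error* of $(\lambda,\mu)$.

Solving the $N$ subproblems in (4) at $(\lambda^j,\mu^j)$ gives solutions $x^j_i$ and costs $Z^j_i=F_i(x^j_i)$. They define the *cut*

$$\ell_j(\lambda,\mu)=\mathbb E\big[\mu Z^j+\lambda^\top x^j\big], \tag{5}$$

which majorizes $\varphi$ and is exact at $(\lambda^j,\mu^j)$.

A problem with a starting point $(\lambda^1,\mu^1)$ belongs to the class $\mathcal P(D,M,\sigma,R)$, where all four numbers are positive, if the following conditions hold.

(C1) *Bounded data:* $\operatorname{diam}X\le D$ and $|F_i|\le M$ on $X$.

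(C2) *Unavoidable risk:* $\|(Z-\mathbb EZ)_+\|_p\ge\sigma$ whenever $Z_i\in F_i(X)$ for all $i$.

(C3) *Initial distance:* some dual solution $(\lambda^*,\mu^*)$ satisfies $\|\lambda^1-\lambda^*\|\le R$.

The class does not restrict $N$, the dimension of $X$, or the slopes of the $F_i$. All our examples lie in $\mathcal P_0:=\mathcal P(2,30,3/8,1)$.

## 4 The Truncated Bundle Method

### 4.1 The method

We recall the method of [3, Section 9], allowing the proximal parameter $\varrho_k>0$ to vary. Fix $\gamma\in(0,1)$. We denote the $\lambda$-part of the center by $w$ and the value of $\varphi$ at the center by $\hat\varphi$. The model is $\varphi^k=\min_{j\in J}\ell_j$.

**Step 0.** Set $k:=1$ and $J:=\emptyset$.

**Step 1.** Solve the subproblems at the *trial point* $(\lambda^k,\mu^k)$. Add $k$ to $J$ if $k=1$ or $\varphi(\lambda^k,\mu^k)<\varphi^{k-1}(\lambda^k,\mu^k)$.

**Step 2.** If $k=1$ or $\varphi(\lambda^k,\mu^k)\ge(1-\gamma)\hat\varphi+\gamma\varphi^{k-1}(\lambda^k,\mu^k)$, move the center to $(\lambda^k,\mu^k)$ (*descent step*). Otherwise keep it (*null step*).

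**Step 3.** Let $(\lambda^{k+1},\mu^{k+1})$ solve the master problem

$$\max\Big\{\varphi^k(\lambda,\mu)-\frac{\varrho_k}{2}\|\lambda-w\|^2\ \Big|\ \mathbb E\lambda=0,\ \mu\in\partial\rho(0)\Big\}. \tag{6}$$

**Step 4.** Stop if $\varphi^k(\lambda^{k+1},\mu^{k+1})=\hat\varphi$.

**Step 5.** After a descent step, cuts with zero multipliers in (6) may be deleted. Increase $k$ and return to Step 1.

### 4.2 The master problem

For weights $\theta_j\ge0$, $j\in J$, with sum one, put

$$\bar x=\sum_j\theta_jx^j,\qquad \bar Z=\sum_j\theta_jZ^j,\qquad z=\bar x-\mathbb E\bar x .$$

**Lemma 2.** *The optimal value of (6) is the minimum over the weights of*

$$P(\theta)=\rho(\bar Z)+\mathbb E[w^\top\bar x]+\frac{\|z\|^2}{2\varrho_k}, \tag{7}$$

*and the minimizers are the multipliers of the cuts. For every minimizer $\theta$ and every solution $(\lambda,\mu)$ of (6),*

$$\lambda=w+z/\varrho_k,\qquad \mu\in\partial\rho(\bar Z),\qquad \ell_j(\lambda,\mu)=\varphi^k(\lambda,\mu)\ \text{ if }\theta_j>0 . \tag{8}$$

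*Proof.* Write $\varphi^k=\min_\theta\sum_j\theta_j\ell_j$. The simplex is compact, so the minimum and the maximum may be interchanged. For fixed $\theta$ the maximum equals (7), and the maximizers are described by the first two relations in (8). Any pair of optimal solutions is a saddle point, which gives (8). □

## 5 An Upper Bound for Orders Greater Than One

In this section $p>1$, the problem belongs to $\mathcal P(D,M,\sigma,R)$, and all ties may be broken arbitrarily. We set $\nu=\max\{1,1/(p-1)\}$. The letter $C$ denotes constants that depend only on $p,\gamma,D,M,\sigma,R$.

Let $G_k$ be the optimal value of (6) minus $\hat\varphi$. Note that $\varphi^k(\lambda^{k+1},\mu^{k+1})-\hat\varphi\ge G_k$.

**Lemma 3.** *Let $\{\varrho_k\}$ be nonincreasing. A series of consecutive master problems with the same center, the same parameter $\varrho$, and $G_k\ge\Delta>0$ has length at most*

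$$C\big(1+(\varrho\Delta)^{-1}+\Delta^{-\nu}\big).$$

*Proof.* First, $G_k\le2M+D^2/(2\varrho_k)$ for all $k$. When the center has just moved, some stored cut is exact there, and giving it weight one in (7) proves the bound. After a null step the previous optimal weights remain available. Their value in (7) grows by at most $\frac12D^2(1/\varrho_{k+1}-1/\varrho_k)$, so the bound persists.

Now let $k$ and $k+1$ belong to the series. Step $k+1$ is null, so at $(\lambda^{k+1},\mu^{k+1})$ we have $\varphi^k-\ell_{k+1}>(1-\gamma)G_k$. Give the new cut weight $s\in[0,1]$ and multiply the previous weights by $1-s$. Each $F_i(X)$ is an interval, so (C2) applies to $\bar Z$. Lemma 1 and (8) yield

$$G_{k+1}\le G_k-s(1-\gamma)G_k+\frac{s^2D^2}{2\varrho}+C_0s^{\min\{p,2\}} .$$

If $G\le G_k<2G$, choose

$$s=\min\Big\{1,\ \frac{(1-\gamma)\varrho G}{2D^2},\ \Big(\frac{(1-\gamma)G}{4C_0}\Big)^{\nu}\Big\}.$$

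Then $G_{k+1}\le G_k-s(1-\gamma)G/2$. Hence at most $C(1+(\varrho G)^{-1}+G^{-\nu})$ terms of the series lie in $[G,2G)$. We sum over $G=\Delta,2\Delta,4\Delta,\dots$. The last two terms give geometric series. By the first paragraph, the number of intervals is at most $C(1+\Delta^{-1}+(\varrho\Delta)^{-1})$, and $\Delta^{-1}\le1+\Delta^{-\nu}$. □

**Theorem 4.** *Let $p>1$ and $0<\varepsilon\le1$. There is a nonincreasing sequence $\{\varrho_k\}$, depending only on $\varepsilon,p,\gamma,D,M,\sigma,R$, with the following property. On every problem in $\mathcal P(D,M,\sigma,R)$ the method finds a center with error at most $\varepsilon$ within*

$$C\,\varepsilon^{-\max\{2,\,1/(p-1)\}}$$

*iterations.*

*Proof.* Evaluating the first cut at $(\lambda^*,\mu^*)$ shows that the initial error is at most $2M+DR$. Let $j_0\ge1$ be the least integer with $2^{j_0}\varepsilon\ge2M+DR$, and put $\varepsilon_j=2^{j-1}\varepsilon$. We use stages $j=j_0,\dots,1$. Stage $j$ consists of $T_j$ master problems with parameter $\varrho=j^2\varepsilon_j/R^2$, each followed by Steps 1 and 2. We show by induction that, for suitable $T_j$, this stage reduces the error of the center from at most $2\varepsilon_j$ to at most $\varepsilon_j$.

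Suppose that a descent step replaces $(w,\hat\varphi)$ by $(w^+,\hat\varphi^+)$. We compare the master solution with $(\lambda^*,\mu^*)$, using $\varphi^k\ge\varphi$ and the quadratic term in (6). This gives

$$\frac\varrho2\big(\|w^+-\lambda^*\|^2-\|w-\lambda^*\|^2\big)\le G_k+\hat\varphi-\varphi^*\le G_k\le\frac{\hat\varphi^+-\hat\varphi}{\gamma}.$$

During stage $j$ the squared distance therefore grows by at most $4R^2/(\gamma j^2)$. It follows that $\|w-\lambda^*\|^2\le8R^2/\gamma$ up to the end of the current stage.

While the error of the center exceeds $\varepsilon_j$, we evaluate (6) at the fraction $t=\gamma/(8j^2)$ of the segment from the center to $(\lambda^*,\mu^*)$. We obtain

$$G_k\ge t\varepsilon_j-\frac{4t^2j^2\varepsilon_j}{\gamma}=\frac{\gamma\varepsilon_j}{16j^2}=:\Delta_j .$$

Each descent step gains at least $\gamma\Delta_j$, so at most $1+16j^2/\gamma^2$ of them are needed. By Lemma 3 it suffices to take

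$$T_j=\big\lceil Cj^2\big(\varepsilon_j^{-2}+(j^2/\varepsilon_j)^{\nu}\big)\big\rceil .$$

The sum of the $T_j$ is at most $C(\varepsilon^{-2}+\varepsilon^{-\nu})$. □

## 6 Problems With Long Series of Null Steps

From now on, a subproblem with several solutions returns the lexicographically largest one. The parameters $\varrho_k$ are arbitrary, and may be chosen adaptively, subject to $\varrho_k\ge\varrho$ for a given $\varrho>0$. In this section $1\le p\le2$.

### 6.1 A family of problems

There are two scenarios $H$ and $L$ with probabilities $1/2$ and $1/4$, and $n$ *light* scenarios, each with probability $\pi=1/(4n)$. A member of the family is specified by:

- numbers $\xi^*_i\in(0,a/2]$ for the light scenarios;
- a set $\mathcal K$ of scenarios with $H\notin\mathcal K$;
- numbers $r_i\in(0,1)$ for $i\in\mathcal K$.

We first define the intended solution. Put $\xi^*_L=0$ and $Z^*_H=8$. If $p=1$, put $\xi^*_H=a$ and $Z^*_i=0$ for light $i$. If $p>1$, determine $\xi^*_H$ from $\|\xi^*\|_q=a$, so that $\xi^*_H\ge a$, and put $Z_i^*=8(\xi_i^*/\xi_H^*)^{1/(p-1)}$ for light $i$. In both cases choose $Z^*_L\in[-20,-16]$ so that $\mathbb EZ^*=0$. By (3),

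$$\mu^*:=1+\xi^*-\mathbb E\xi^*\in\partial\rho(Z^*).$$

Every $\xi\in\Xi$ with $\xi_L=0$ satisfies $\mathbb E\xi\le(3/4)^{1/p}<7/8$, so the corresponding density is at least $1/8$. Since $\mathbb E\xi^*>a/2$, we also have $\mu_i^*<1$ for $i\ne H$. Put $\lambda^*_i=-\mu_i^*$ on $\mathcal K$, and give $\lambda^*$ the constant value outside $\mathcal K$ that makes $\mathbb E\lambda^*=0$. Then $|\lambda_i^*|\le1$ for all $i$.

Let $I_i=[-r_i,1-r_i]$ for $i\in\mathcal K$, and $I_i=\{0\}$ otherwise. The problem is given by

$$X=[-1,1],\qquad F_i(x)=Z_i^*+x+20\operatorname{dist}(x,I_i). \tag{9}$$

This is a linear two stage problem in which the second stage pays for a shortage or a surplus. We have $|F_i|\le30$, $F_H\ge8$ and $F_L\le5$. Thus (C2) holds with $\sigma=3/8$, because

$$\|d_+\|_p\ge\tfrac12\mathbb E|d|\ge\tfrac18(d_H-d_L)\ge\tfrac38 .$$

Write $u_i=\lambda_i+\mu_i$. We call a dual feasible point *regular* if $|\lambda_i|\le2$ and $\mu_i\ge1/8$ for all $i$. At such a point $|u_i|<20\mu_i$, so subproblem $i$ amounts to minimizing $u_ix$ over $I_i$. Therefore

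$$\varphi(\lambda,\mu)=\mathbb E[\mu Z^*]-V(u),\qquad V(u)=\sum_{i\in\mathcal K}\pi_i\max\{r_iu_i,\,-(1-r_i)u_i\}. \tag{10}$$

In particular, $\varphi(\lambda^*,\mu^*)=\rho(Z^*)$, which is the primal value at $x=0$. Hence $(\lambda^*,\mu^*)$ is optimal, $\varphi^*\ge4a$, and the error of a regular point is at least $V(u)$.

The cut obtained at a regular point is determined by the set $S=\{i\in\mathcal K\mid u_i\le0\}$, and we call it *the cut $S$*. It has $x_i=\mathbf 1_S(i)-r_i$ on $\mathcal K$, $x_i=0$ elsewhere, and $Z=Z^*+x$. As a function of $(\lambda,\mu)$, it equals the cut $\emptyset$ plus $\sum_{i\in S}\pi_iu_i$.

Given $\varepsilon\in(0,a]$, we start at $\lambda^1=\lambda^*$ and $\mu^1=(1-s)\mu^*+s$. By (10) the error is linear in $s$ with slope at least $4a$. We choose $s\in(0,1)$ so that it equals $\varepsilon$. The problem then belongs to $\mathcal P_0$, and the first cut is $\emptyset$.

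**Lemma 5.** *Suppose that the center is still the starting point and that all stored cuts come from regular points. Let $\theta$ minimize (7), and let $(\lambda,\mu)$ solve (6), where $\mu=1+\xi-\mathbb E\xi$ and $\xi\in\Xi$. Put*

$$\alpha_i=\sum_{S\ni i}\theta_S,\qquad d=Z^*+z,\qquad m=\mathbb E[\xi-\xi^*].$$

*Then $\xi$ satisfies (3), $\xi_L=0$, and*

$$\bar x_i=\alpha_i-r_i,\qquad u_i=z_i/\varrho_k+\xi_i-\xi^*_i-m\qquad(i\in\mathcal K). \tag{11}$$

*If moreover $|z_i|\le\varrho_k$ for all $i$ and $V(u)\ge\varepsilon$, then the point is regular and has error at least $\varepsilon$. In this case the method does not stop, makes a null step, and adds the new cut.*

*Proof.* We have $\bar Z-\mathbb E\bar Z=d$ and $|z_i|\le2$, so $d_H>0>d_L$. The first assertions follow from (8). Under the additional assumptions the point is regular, and (10) gives $\varphi(\lambda,\mu)\le\varphi^*-\varepsilon=\hat\varphi$. On the other hand, comparison with $(\lambda^*,\mu^*)$ in (6) gives $\varphi^k(\lambda,\mu)\ge\varphi^*>\hat\varphi$. □

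We will also use a *change of scale*. For $0<l\le1$, replace $X$ by $[-l,l]$, $F_i(x)$ by $F_i(x/l)$, and $\lambda^1$ by $\lambda^1/l$. A run on the new problem corresponds to a run on (9) with parameters $\varrho_k/l^2$. The new problem remains in $\mathcal P_0$, because its starting $\lambda$ is optimal.

### 6.2 A binary counter

For an integer $c\ge0$, let $c_0,c_1,\dots$ be its binary digits, beginning with the least significant.

**Lemma 6.** *Let $0\le b<2^K$ be an integer, $\kappa>0$, and $0\le\zeta<1/(K+1)$. Let $u_0,\dots,u_K$ be real numbers, let $\theta_c\ge0$ for $0\le c<b$, and put $\alpha_j=\sum_{c:\,c_j=0}\theta_c$. Assume the following.*

1. *For every $c<b$ we have $\sum_{j\le K:\,c_j=0}u_j\ge0$, with equality if $\theta_c>0$.*
2. *For every $j$ we have $\alpha_j\le2^j+\zeta$. If $u_j>-\kappa$, then also $\alpha_j\ge2^j-\zeta$.*

*Call a position $j\le K$ leading if $2^j>b$. Then $\alpha_j<2^j-\zeta$ and $u_j\le-\kappa$ at every leading position. At the other positions $u_j=g\,b_j$, where $g=-\sum_{j\text{ leading}}u_j>0$.*

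*Proof.* Let $\beta=\sum_c\theta_c$. Every $c<b$ has a zero at some position where $b$ has a one. Hence

$$\beta\le\sum_{j:\,b_j=1}\alpha_j\le b+K\zeta .$$

At a leading position, $\alpha_j=\beta\le2^j-1+K\zeta<2^j-\zeta$, and so $u_j\le-\kappa$. Position $K$ is leading, so $g>0$. This settles the case $b=0$.

Otherwise let $i$ be the highest position with $b_i=1$. Put $y_j=u_j-gb_j$ for $j\le i$, and $B=\{l<i\mid b_l=0\}$. The first assumption gives $\sum_{j\le K}\alpha_ju_j=0$. Thus $\sum_{j\le i}\alpha_ju_j=\beta g$, and the bound on $\beta$ gives $\sum_{j\le i}\alpha_jy_j\le0$.

Let $\tilde\alpha_j=\max\{\alpha_j,2^j-\zeta\}$. If $\tilde\alpha_j>\alpha_j$, then $y_j\le u_j<0$. Consequently

$$\sum_{j\le i}\tilde\alpha_jy_j\le0,\qquad\text{while}\qquad \tilde\alpha_l-\sum_{j<l}\tilde\alpha_j\ge1-(l+1)\zeta>0\ \text{ for every } l .$$

We now use particular values of $c<b$. The number $c<2^i$ whose zeros below $i$ are the positions $l\in B$ with $y_l<0$ gives

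$$y_i\ge\sum_{l\in B}(-y_l)_+ .$$

For $j<i$ with $b_j=1$, take the number that agrees with $b$ above $j$, has a zero at $j$, and has ones below $j$. It gives

$$y_j\ge-\sum_{l\in B,\ l>j}(y_l)_+ .$$

Substituting these inequalities, we obtain

$$0\ge\sum_{j\le i}\tilde\alpha_jy_j\ge\sum_{l\in B}\Big[(\tilde\alpha_i-\tilde\alpha_l)(-y_l)_++\Big(\tilde\alpha_l-\sum_{j<l}\tilde\alpha_j\Big)(y_l)_+\Big].$$

All coefficients on the right are positive, so $y_l=0$ on $B$. The remaining $y_j$ are then nonnegative, and they must vanish too. □

### 6.3 Making the method count

Let $n\ge3$ and $K=n-2$. We name the light scenarios $A,0,1,\dots,K$ and call $0,\dots,K$ the *digits*. Put $\mathcal K=\{L,0,\dots,K\}$ and

$$\begin{gathered}
\delta=16n\varepsilon,\qquad \eta=40n^2\delta/a,\qquad r=\min\{1,\varrho\delta\}/80,\\
\xi^*_A=12n^2\delta,\qquad \xi^*_j=\delta,\qquad r_L=8r,\qquad r_j=2^{j-K}r\qquad(0\le j\le K).
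\end{gathered} \tag{12}$$

Let $\tau=9\eta^{1/(p-1)}$ if $p>1$, and $\tau=0$ if $p=1$.

The semideviation couples all scenarios through the mean cost, and a small change of the mean could overwhelm the smallest $r_j$. The purpose of scenarios $L$ and $A$ is to make the master problem hold the mean fixed to within $\tau$.

**Proposition 7.** *Suppose that*

$$\eta\le1/2\qquad\text{and}\qquad n2^{n-1}\tau\le r . \tag{13}$$

*Then the first $2^{n-2}+2$ trial points have errors at least $\varepsilon$, and the master problems that produce them have unique solutions.*

*Proof.* Let $S_c=\{L\}\cup\{j\le K\mid c_j=0\}$. We show by induction that the center stays fixed and that the cuts appear in the order

$$\emptyset,\quad\{L\},\quad S_0,\quad S_1,\quad\dots,\quad S_{2^K-1}.$$

Suppose that the bundle is a nonempty proper initial part of this list. Take any master solution and use the notation of Lemma 5. Condition (13) gives $2n\tau\le r_0$ and $\tau\le r/12$. Also $0\le Z_i^*\le\tau$ for light $i$, because $\xi_i^*\le a\eta$.

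*Preliminary estimates.* Put $t=-\mathbb E\bar x=z_A=z_H$. Then

$$t=\tfrac14(8r-\alpha_L)+\pi\sum_j(r_j-\alpha_j).$$

Since $0\le\alpha_j\le\alpha_L$ and $\sum_jr_j<2r$, we get

$$2r-\tfrac12\alpha_L\le t\le\tfrac94r-\tfrac14\alpha_L . \tag{14}$$

We claim that $t\ge-2r$. This is clear if the only cut is $\emptyset$. Otherwise we use (7). Since $\mathbb E[w\bar x]=-\mathbb E[\mu^*\bar x]$, it takes the form

$$P(\theta)-\varphi^*=a\|d_+\|_p-\mathbb E[\xi^*d]+\|z\|^2/(2\varrho_k).$$

For comparison, give weight $r_L+4\pi\sum_jr_j$ to $\{L\}$ and the rest to $\emptyset$. These weights have $\mathbb E\bar x=0$, $d_+\le Z^*_+$, and $\|z\|^2\le4\pi r^2$. As $a\|Z^*_+\|_p=\mathbb E[\xi^*Z^*]$, their value exceeds $\varphi^*$ by at most

$$2\pi\delta r+2\pi r^2/\varrho\le3\pi\delta r .$$

For the optimal weights, the inequality $a\|d_+\|_p\ge\mathbb E[\xi^*d_+]$ therefore gives $\pi\xi_A^*(-d_A)_+\le3\pi\delta r$. Hence $d_A\ge-r$ and $t=d_A-Z_A^*\ge-2r$, as claimed.

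It follows from (14) that, for all $i$,

$$\alpha_L\le17r<1,\qquad |z_i|\le20r\le\tfrac14,\qquad |z_i|/\varrho_k\le\delta/4<1 . \tag{15}$$

Next we estimate $m$. Let $y=\xi-\xi^*$, so that $y_L=0$. The maximizing properties of $\xi$ and $\xi^*$ give $\mathbb E[yd]\ge0\ge\mathbb E[yZ^*]$. Using these to eliminate $y_H$ from $m=\mathbb Ey$, we find

$$\pi\sum_{i\text{ light}}\Big(1-\frac{d_i}{d_H}\Big)y_i\le m\le\pi\sum_{i\text{ light}}\Big(1-\frac{Z_i^*}{8}\Big)y_i .$$

The coefficients on the left lie in $[1/2,3/2]$, and those on the right in $[1/2,1]$. Let $W$ and $W^*$ be the sums of $\xi_i$ and $\xi_i^*$ over the light scenarios. Then

$$\frac\pi2(W-3W^*)\le m\le\pi\Big(W-\frac{W^*}2\Big),\qquad 12n^2\delta\le W^*\le13n^2\delta . \tag{16}$$

Finally, $\|d_+\|_p\le9$, so (3) gives

$$\xi_i>0\ \Rightarrow\ d_i\ge0,\qquad\qquad \xi_i\le40n^2\delta\ \Rightarrow\ d_i\le\tau . \tag{17}$$

*The first master problem.* Here $\alpha=0$, and (14) gives $r\le d_i\le3r$ for every light $i$. No component of $d$ vanishes, so the solution is unique by (3) and (8). By (17) every light $\xi_i$ exceeds $40n^2\delta$. By (3) any two of them differ by a factor of at most $3$.

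For a digit $j$, (16) now gives $m\le\pi W\le\frac34\xi_j$, and so $u_j\ge\frac14\xi_j-\frac54\delta>0$. It also gives $m\ge(40n^2-39n)\delta/8\ge2\delta$, and so $u_L\le-\delta$. Therefore $V(u)\ge\delta/8\ge\varepsilon$. By Lemma 5 the step is null and adds the cut $\{L\}$.

*The later master problems.* Let the bundle consist of $\emptyset$, $\{L\}$, and $S_c$ for $c<b$, where $0\le b<2^K$. By (15) the cut $\emptyset$ has positive weight. Hence (8) gives

$$\sum_{i\in S}\pi_iu_i\ge0\ \text{ for every stored } S,\quad\text{with equality if }\theta_S>0 . \tag{18}$$

In particular $u_L\ge0$, so $m\le\delta/4$ by (11). Then (16) gives $W\le39n^2\delta+2n\delta\le40n^2\delta$. By (17), $d_i\le\tau$ for all light $i$. Thus $t\le d_A\le\tau$, and (14) gives $\alpha_L\ge3r$.

For a digit $j$, (11) can be written as

$$\alpha_j=r_j+d_j-Z_j^*-t,\qquad u_j=u_L+\xi_j-\delta+(z_j-z_L)/\varrho_k . \tag{19}$$

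Consequently $u_j\ge\xi_j-\frac32\delta\ge-\frac32\delta$, and

$$\xi_j>0\ \Rightarrow\ \alpha_j\ge r_j-2\tau>0 . \tag{20}$$

We now show that $\xi_A>0$. Scenario $L$ belongs to a cut of positive weight. Equality in (18) gives $u_L\le\frac32\delta$, whence $m\ge-2\delta$. By (20), each digit with $\xi_j>0$ also belongs to a cut of positive weight. For such a digit, (18) gives $u_j\le\frac32K\delta$, and so $\xi_j\le\frac32n\delta$. The digits therefore contribute at most $\frac32n^2\delta$ to $W$. But (16) gives

$$W\ge W^*/2+m/\pi\ge6n^2\delta-8n\delta>\tfrac32n^2\delta .$$

So $\xi_A>0$, which implies $d_A\ge0$ and $t\ge-\tau$.

By (19), $\alpha_j\le r_j+2\tau$ for every digit. Digit $K$ belongs to all the stored sets $S_c$, so their total weight is $\alpha_K\le r+2\tau<\alpha_L$. Hence $\{L\}$ has positive weight and $u_L=0$. By (19) again, $u_j>-\delta/2$ implies $\xi_j>0$.

After dividing the weights by $r_0$, we have verified the assumptions of Lemma 6 with $\kappa=\delta/2$ and $\zeta=2\tau/r_0\le1/n$. The lemma shows that $u_j>0$ exactly when $b_j=1$, and that $u_K\le-\delta/2$. Thus

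$$V(u)\ge\pi(1-r)\delta/2\ge\pi\delta/4=\varepsilon .$$

By Lemma 5 the step is null and adds the cut $S_b$.

*Uniqueness in the later master problems.* The quadratic term makes $\lambda$ unique, and hence also $z$ and $d$. If $p>1$, then (3) determines $\mu$. Let $p=1$. Lemma 6 and (20) give $\xi_j=0$ at the leading positions, so (19) determines $u_j$ there. Lemma 6 then determines the other $u_j$, and $u_L=0$. This fixes $\mu$ on $\mathcal K$. Finally, $\mu_H=\mu_L+a$, and $\mathbb E\mu=1$ fixes $\mu_A$. □

## 7 The Lower Bounds

### 7.1 Semideviation of first order

We are ready to treat the risk measure used in [3].

**Theorem 8.** *Let $p=1$, $a\in(0,1]$, $\varrho>0$, and $N\ge5$. Suppose that the subproblems return their largest solutions. There are linear problems in $\mathcal P_0$, with $N$ scenarios and one first stage variable, for which the following holds for every $\gamma\in(0,1)$ and all parameters $\varrho_k\ge\varrho$.*

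1. *On the first problem, the first $2^{N-4}+2$ trial points have errors at least $a/(1280N^3)$. The master problems that produce them have unique solutions. Here $X=[-1,1]$ and the costs are $21$-Lipschitz.*
2. *On the second problem, the first $\lfloor N/2\rfloor$ trial points have errors at least $a/96$, whichever master solutions are chosen.*

*Proof.* Let $n=N-2$. For the first part, take $\varepsilon=a/(1280N^3)$ in Proposition 7. Then $\eta=640n^3\varepsilon/a\le1/2$ and $\tau=0$, so (13) holds.

For the second part, use the family of Section 6.1 with $\varepsilon=a/96$. Let $\mathcal K$ be the set of light scenarios, with $\xi_i^*=a/2$ and $r_i\in[1/3,2/3]$. After a change of scale we may assume that $\varrho_k\ge8/a$.

On the light scenarios we have $d=z=Q(\alpha-(r_i))$, where the matrix $Q=I-\pi\mathbf 1\mathbf 1^\top$ is invertible. With $k$ stored cuts, $\alpha$ lies in the affine hull of $k$ binary vectors. If $k$ light components of $d$ vanish, then $(r_i)$ lies in an affine subspace of dimension at most $(k-1)+(n-k)=n-1$. There are finitely many such subspaces, and we choose $(r_i)$ outside all of them.

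For $k\le n/2$, at least $n/2$ light scenarios then have $d_i\ne0$, and hence $\xi_i\in\{0,a\}$. Since $|z_i|\le1$ and $|m|\le a/8$, (11) gives $|u_i|\ge a/4$ for each of them. Therefore

$$V(u)\ge\frac18\cdot\frac13\cdot\frac a4=\varepsilon ,$$

and Lemma 5 applies inductively. □

For fixed rational $a$ and $\varrho$, the first problem has encoding length polynomial in $N$. Its dual function is Lipschitz in the norm $(\|\lambda\|^2+\|\mu\|^2)^{1/2}$ with an absolute constant, and its starting point is within distance one of a solution. Kiwiel's theorem [7] bounds the iterations of the classical bundle method by $O(\varepsilon^{-3})$, with a constant depending only on these two quantities and on the fixed parameters of the method. The classical method therefore gets below the error $a/(1280N^3)$ in $O(N^9)$ iterations from the same start.

Unequal probabilities are not essential. If we split $H$ and $L$ into identical scenarios of probability $\pi$, then (3) and (8) show that the copies receive identical multipliers. This gives $N=4n$ equally likely scenarios and more than $2^{N/4-2}$ iterations. In this version our norm is a multiple of the unweighted Euclidean norm, so the exponential bound holds for that proximal term as well.

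### 7.2 Semideviation of higher order

**Theorem 9.** *Let $p>1$ and $a\in(0,1]$, and suppose that the subproblems return their lexicographically largest solutions. There are $c,\varepsilon_0>0$, depending only on $p$ and $a$, such that the following holds for all $0<\varepsilon\le\varepsilon_0$ and $\varrho>0$.*

1. *If $p\le2$, there is a linear problem in $\mathcal P_0$, with one first stage variable and $O(\log(1/\varepsilon))$ scenarios, on which the first*
$$c\,\varepsilon^{-1/(p-1)}\big(\log(1/\varepsilon)\big)^{-(p+2)/(p-1)}$$
*trial points have errors at least $\varepsilon$. This holds for every $\gamma$ and all $\varrho_k\ge\varrho$, and the master problems that produce these points have unique solutions.*
2. *There is a linear problem in $\mathcal P_0$ on which the first $c\,\varepsilon^{-2}$ trial points have errors at least $\varepsilon$, for every $\gamma$ and all $\varrho_k>0$.*

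*Proof.* For the first part, we change the scale with $l=\min\{1,\sqrt{\varrho\varepsilon}\}$. We may then assume that $\varrho\ge1/\varepsilon$, so that $r=1/80$ in (12). Let $n$ be the largest integer with

$$9n2^{n-1}\big(640n^3\varepsilon/a\big)^{1/(p-1)}\le1/80 .$$

As $\varepsilon\to0$ we have $n\to\infty$ and $n=O(\log(1/\varepsilon))$. Thus $\eta\to0$, and (13) holds for small $\varepsilon$. By the maximality of $n$,

$$2^n\ge c'\,\varepsilon^{-1/(p-1)}\,n^{-1-3/(p-1)}$$

for some $c'=c'(p,a)>0$. Proposition 7 gives the claim.

The second part is the standard argument of Nemirovski and Yudin [12], placed inside $\mathcal P_0$. Let $T=\lfloor1/(16\varepsilon^2)\rfloor$ and $X=\operatorname{conv}\{0,e_1,\dots,e_T\}\subset\mathbb R^T$. Take two equally likely scenarios with

$$F_1(x)=3-2\varepsilon\,\mathbf 1^\top x,\qquad F_2(x)=\mathbf 1^\top x .$$

Put $\mu^*=(1+a2^{-1/p},\,1-a2^{-1/p})$, so that $\rho((s,0))=s\mu_1^*/2$ for $s\ge0$. Put $\lambda_1^*=-\lambda_2^*=2\varepsilon\mu_1^*\mathbf 1$. For small $\varepsilon$ we have $\mu_2^*\ge2\varepsilon\mu_1^*$. Then $\varphi(\lambda^*,\mu^*)=3\mu_1^*/2$, which is the primal value at $0$. Since $\|\lambda^*\|\le1$, the problem with starting multiplier $\lambda^1=0$ belongs to $\mathcal P_0$.

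Each iteration returns two vertices of $X$. By (8), both components of $\lambda^k$ lie in the span of the vertices returned earlier. For $k\le T/2$ they therefore vanish in some coordinate $t$. Substituting $x_1=e_t$ and $x_2=0$ in (4), we obtain

$$\varphi(\lambda^k,\mu^k)\le\rho\big((3-2\varepsilon,0)\big)\le\varphi^*-\varepsilon . \qquad\square$$

Let $\mathcal N_p(\varepsilon)$ be the least number of iterations within which some prescribed sequence $\{\varrho_k\}$ guarantees a trial point with error below $\varepsilon$. The guarantee must hold for every problem in $\mathcal P_0$ and every resolution of ties. The sequence may depend on $\varepsilon$.

**Corollary 10.** *Fix $p$, $a$ and $\gamma$. As $\varepsilon\to0$,*

$$\mathcal N_p(\varepsilon)=\begin{cases}+\infty, & p=1,\\[2pt] \varepsilon^{-1/(p-1)}\ \text{up to a power of }\log(1/\varepsilon), & 1<p<3/2,\\[2pt] \Theta(\varepsilon^{-2}), & p\ge3/2 .\end{cases}$$

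*Proof.* The upper bounds follow from Theorem 4 with accuracy $\varepsilon/2$. The iteration counts in Theorem 8(2) and Theorem 9 do not depend on $\varrho$. We may therefore apply these results with $\varrho$ equal to the minimum of the finitely many parameters involved. For $p=1$, let $N$ tend to infinity. □

## 8 Conclusions

For the semideviation of first order, the convergence theorem of [3] cannot be improved to a bound polynomial in $N$ and $1/\varepsilon$, nor to any bound independent of $N$. For higher orders, under (C1)–(C3), the curvature of $\partial\rho(0)$ partly replaces the missing proximal term. It preserves the order $\varepsilon^{-2}$ exactly when $p\ge3/2$.

These results concern the single-cut master problem of [3] and accuracy in the dual function. The examples depend on a lower bound for the proximal parameters. When that bound is small, the rescaled examples in Theorems 8(2) and 9(1) have bounded but steep costs on a short interval. Ties do occur in the subproblems of the counter, and its proof uses the stated rule for them. We have not determined the exact logarithmic factor for $1<p<3/2$, or the complexity for $p>1$ without condition (C2).

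## References

[1] Francis Bach, *Duality between subgradient and conditional gradient methods*, SIAM J. Optim. **25** (2015), 115–129.

[2] Dimitri P. Bertsekas and Paul Tseng, *Partial proximal minimization algorithms for convex programming*, SIAM J. Optim. **4** (1994), 551–572.

[3] Ricardo A. Collado, Dávid Papp, and Andrzej Ruszczyński, *Scenario decomposition of risk-averse two stage stochastic programming problems*, RUTCOR Research Report RRR 2-2012, Rutgers University, 2012.

[4] ———, *Scenario decomposition of risk-averse multistage stochastic programming problems*, Ann. Oper. Res. **200** (2012), 147–170.

[5] Mateo Díaz and Benjamin Grimmer, *Optimal convergence rates for the proximal bundle method*, SIAM J. Optim. **33** (2023), 424–454.

[6] Yu Du and Andrzej Ruszczyński, *Rate of convergence of the bundle method*, J. Optim. Theory Appl. **173** (2017), 908–922.

[7] Krzysztof C. Kiwiel, *Efficiency of proximal bundle methods*, J. Optim. Theory Appl. **104** (2000), 589–603.

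[8] Victor Klee and George J. Minty, *How good is the simplex algorithm?*, Inequalities III, Academic Press, New York, 1972, pp. 159–175.

[9] Monique Laurent and Antonio Sassano, *A characterization of knapsacks with the max-flow-min-cut property*, Oper. Res. Lett. **11** (1992), 105–110.

[10] Xudong Li, R. Tyrrell Rockafellar, and Defeng Sun, *Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization*, arXiv:2609.23519, 2026.

[11] Jiaming Liang and Renato D. C. Monteiro, *A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes*, SIAM J. Optim. **31** (2021), 2955–2986.

[12] Arkadi Nemirovski and David Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

[13] Yurii Nesterov, *Introductory lectures on convex optimization*, Kluwer, Boston, 2004.

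[14] ———, *Complexity bounds for primal-dual methods minimizing the model of objective function*, Math. Program. **171** (2018), 311–330.

[15] Alexander Shapiro, Darinka Dentcheva, and Andrzej Ruszczyński, *Lectures on stochastic programming: Modeling and theory*, MPS-SIAM, Philadelphia, 2009.

[16] Song Zhou, Swati Gupta, and Madeleine Udell, *Limited memory Kelley's method converges for composite convex and submodular objectives*, arXiv:1807.07531, 2018.
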